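\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\operatorname{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Multiplicative Drift for Arbitrary Unbiased Mutation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze the (1+1)~Evolutionary Algorithm on linear functions of $n$ bits
when its mutation operator is an arbitrary unbiased one. Let $p_1$ be the
probability that the operator flips exactly one bit.

We prove that the expected optimization time is at most
$(1+o(1))\,n\ln(n)/p_1$ whenever $p_1\ge\exp(-n^{o(1)})$, and at most twice
as large for every $p_1>0$. Nothing is assumed about the mutations that flip
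several bits. This strengthens the bound of Doerr, Johannsen, and Winzen for
mutation rate $1/n$. It also removes the moment condition from the sharp
bounds of Witt and of Doerr, Janett, and Lengler. In addition, we determine
the worst-case expected optimization time of every operator with $p_1>0$ up
to an absolute constant factor.

As applications, we obtain the exact leading term on all linear functions for
heavy-tailed mutation with any exponent $\beta>1$, and for standard bit
mutation with any rate $n^{-1+o(1)}$. For the rate $b\ln(n)/n$, the known
bound of $O(n^{1+2b})$ improves to the tight $(1\pm o(1))\,n^{1+b}/b$.
\end{abstract}

\section{Introduction}

Linear functions are easy to optimize by flipping one bit at a time. They
become hard to analyze once several bits may flip together, because a step
that repairs one valuable bit can spoil many others. Understanding this effect
for the (1+1)~Evolutionary Algorithm ((1+1)~EA) has been the goal of a long
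series of papers.

For the mutation rate $1/n$, Droste, Jansen, and Wegener~\cite{DJW02} proved
an expected optimization time of $\Theta(n\log n)$. He and Yao~\cite{HY04}
gave a proof by drift analysis, and J\"agersk\"upper~\cite{Jag08} found an
explicit leading constant. Doerr, Johannsen, and Winzen~\cite{DJW12}
introduced multiplicative drift analysis and used it to lower the bound to
$(1+o(1))\,1.39\,\e n\ln n$.

Witt~\cite{Wit13} then proved the sharp bound $\e n\ln n+O(n)$. For all rates
$p=c/n$ with constant $c$, he showed that the expected optimization time is
\begin{equation}\label{eq:formula}
(1\pm o(1))\,\frac{n\ln n}{p_1},
\end{equation}
where $p_1$ is the probability of flipping exactly one bit. His upper bound
for general $p$ contains a term of order $n(1-p)^{2-2n}$, which dominates
\eqref{eq:formula} already for $p=\ln\ln(n)/n$.

The work closest to ours is by Doerr, Janett, and Lengler~\cite{DJL24}. They
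consider all unbiased mutation operators in the sense of Lehre and
Witt~\cite{LW12}. Such an operator flips $k$ uniformly chosen bits with some
probability $p_k$. With $\chi=\sum_k kp_k$, they obtain the upper bound
in~\eqref{eq:formula} under the condition
\[
\chi^3p_1^{-2}(1-p_0)^{-1}=o(\ln n/\ln\ln n),
\]
and the bound $O(n\chi^3/p_1^3+n\ln(n)/p_1)$ in general. The condition
excludes the heavy-tailed operators of~\cite{DLMN17} with exponent
$\beta\le2$. For the common choice $\beta=1.5$, the general bound is
$O(n^{2.5})$. Doerr, Janett, and Lengler suspect a genuine difference between
the ranges $\beta<2$ and $\beta>2$, and they show that unbounded $\chi$ can
change the trajectory of the algorithm near the optimum.

\subsection{Adaptive Potential Functions}

Suppose that the (1+1)~EA minimizes $f(x)=\sum_iw_ix_i$, where
$0<w_1\le\dots\le w_n$. Multiplicative drift analysis asks for a potential $g$
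of which each iteration removes, in expectation, a fixed fraction. If $g$ is
linear, then the one-bit flips remove the fraction $p_1/n$. One has to show
that the other mutations do not undo this progress.

Doerr and Goldberg~\cite{DG13} proposed to let the weights $g_i$ of the
potential depend on $f$. In Witt's construction, $g_i$ is non-decreasing and
$g_i/w_i$ is non-increasing in $i$. The effect of an accepted mutation then
splits into a non-negative gain and a loss on the bits of small weight. We
keep these ideas. In~\cite{Wit13,DJL24}, however, the entire loss is paid for
by the one-bit flips. This makes the potential very large when $\chi/p_1$ is
large.

\subsection{Light and Heavy Bits}

We let the one-bit flips pay only for the mutations inside a set of
\emph{light} bits $\{1,\dots,m\}$. The number $m$ is chosen such that these
mutations are not much more frequent than one-bit flips. For them we construct
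a new potential, defined by an integral over all weight scales.

Mutations that involve the remaining \emph{heavy} bits are handled in two
ways. Far from the optimum, multi-bit flips speed up the search so much that
this part of the run is negligible. Closer to the optimum, we charge the
damage to the growth of a truncated version of the fitness. This growth is
limited, since the fitness itself never increases.

\subsection{Our Results}

Our main result, Theorem~\ref{thm:main}, states that every unbiased operator
with $p_1>0$ optimizes every linear function, from every initial point, in
expected time at most
\[
\frac n{p_1}\Big(\ln n+\min\big\{\ln n,\;2\ln\ln(\e n/p_1)\big\}
+O\big((\ln n)^{2/3}\big)\Big).
\]
Thus the upper bound in~\eqref{eq:formula} needs no condition on $\chi$, and
it holds as long as $p_1\ge\exp(-n^{o(1)})$. Up to a factor of two, it holds
without any condition.

We also determine, for every operator, the largest expected optimization time
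over all linear functions and initial points. It is
$\Theta(n\ln(2m^*)/p_1)$, where $m^*\le n$ is an explicit parameter of the
operator (Theorem~\ref{thm:worst}).

Together with known lower bounds, the main result
establishes~\eqref{eq:formula} for heavy-tailed mutation with every $\beta>1$
(Corollary~\ref{cor:fast}) and for all mutation rates $n^{-1+o(1)}$
(Corollary~\ref{cor:sbm}). For the rate $1/n$ itself we obtain
$(1+o(1))\,\e n\ln n$; in this special case Witt's error term is smaller than
ours.

\section{Multiplicative Drift for Unbiased Mutation}

All our upper bounds come from the multiplicative drift theorem, which we use
in the following form.

\begin{theorem}[Multiplicative Drift~\cite{DJW12}]\label{thm:drift}
Consider a finite Markov chain with a fixed initial state $x^{(0)}$, and let
$T$ be the first time it is in a given target set. Let $\Phi\ge0$ be a
function on the states, let $d>0$, and let $0<s_{\min}\le s_0$ with
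$\Phi(x^{(0)})\le s_0$. Suppose that every state $x$ that can occur before
time $T$ satisfies
\[
\Phi(x)\ge s_{\min}\qquad\text{and}\qquad
\E[\Phi(x)-\Phi(x')]\ge d\,\Phi(x),
\]
where $x'$ is the successor of $x$. Then $\E[T]\le(1+\ln(s_0/s_{\min}))/d$.
\end{theorem}

This is Theorem~3 of~\cite{DJW12}, applied to the process that equals
$\Phi(x^{(t)})$ for $t<T$ and zero afterwards. Throughout the paper, the
constants hidden in our $O(\cdot)$ and $\Theta(\cdot)$ estimates are absolute.

\subsection{The (1+1)~EA with an Unbiased Operator}

Let $[m]=\{1,\dots,m\}$. We identify a bit string $x$ with the set
$x\subseteq[n]$ of its one-bits. For a vector $v$ and a set $S$, we write
$v(S)=\sum_{i\in S}v_i$. Linear functions are assumed to have non-zero
weights. By symmetry, it suffices to minimize $f(x)=w(x)$ with
$0<w_1\le\dots\le w_n$. We put $w_{n+1}=\infty$.

An \emph{unbiased operator} is given by a probability distribution
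$(p_0,\dots,p_n)$. In each iteration, the (1+1)~EA independently draws a
\emph{mask} $M\subseteq[n]$, where each set of size $k$ has probability
$\pi_k=p_k/\binom nk$. For the current search point $x$, let
\[
A=M\cap x\qquad\text{and}\qquad B=M\setminus x.
\]
The mask is \emph{accepted} if $w(B)\le w(A)$. In this case the next search
point is $x'=(x\setminus A)\cup B$, and otherwise it is $x'=x$. The
\emph{optimization time} $T$ is the number of iterations until $x=\emptyset$.
We always assume $p_1>0$ and write
\[
\delta=\pi_1=p_1/n.
\]

By \emph{exchanging} two bits we mean applying their transposition to the
mask. This is a bijection on the masks that preserves probabilities. The
symmetry between bits of different weight was used in this context by
J\"agersk\"upper~\cite{Jag08}.

For $m\in[n]$, define
\[
\rho_m=\sum_{k\ge1}\pi_k\binom{m-1}{k-1}.
\]
If $|S|=m$ and $i,j\in S$ are distinct, then
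\begin{equation}\label{eq:rho}
\begin{aligned}
\Pr[i\in M\subseteq S]&=\rho_m,\\
\Pr[\{i,j\}\subseteq M\subseteq S]
&=\sum_{k\ge2}\pi_k\binom{m-2}{k-2}=\rho_m-\rho_{m-1}.
\end{aligned}
\end{equation}
Hence the sequence $\delta=\rho_1,\rho_2,\dots,\rho_n$ is non-decreasing and
convex. For $K\ge1$, let
\[
m(K)=\max\{m\in[n]:\rho_m\le K\delta\}\qquad\text{and}\qquad m^*=m(2).
\]
If $m=m(K)>m^*$, then convexity gives
$(K-1)\delta\ge\rho_m-\rho_1\ge\frac{m-1}{m^*}(\rho_{m^*+1}-\rho_1)
>\frac{m-1}{m^*}\delta$. Therefore we always have
\begin{equation}\label{eq:mK}
m(K)\le Km^*.
\end{equation}

Given $m\in[n]$, we call the bits in $[m]$ \emph{light} and the others
\emph{heavy}. We distinguish two events.
\begin{itemize}
\item[($\cL$)] The mask is accepted and $\emptyset\ne M\subseteq[m]$.
\item[($\cH$)] The mask is accepted and $M\not\subseteq[m]$.
\end{itemize}
Once $f(x)<w_{m+1}$, all further search points are subsets of $[m]$, and $\cH$
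can no longer occur.

\subsection{A Potential Function for the Light Bits}

The next lemma provides a linear potential whose total weight depends on the
operator only through $\rho_m$.

\begin{lemma}\label{lem:potential}
Let $m\in[n]$ and $\alpha,\tau>0$. There is a function
$a\colon(0,\infty)\to(0,\infty)$ such that the following holds for the weights
$g_i=w_ia(w_i)$ for $i\le m$ and $g_i=0$ for $i>m$.
\begin{enumerate}
\item[(i)] The function $a$ is non-increasing and constant on $(0,\tau]$. The
function $s\mapsto s\,a(s)$ is non-decreasing, and $\tau a(\tau)\ge1$.
\item[(ii)] $g([m])\le m\exp(2\alpha\rho_m)$.
\item[(iii)] For every $x\subseteq[n]$,
\[
\E\big[\ind_\cL\,(g(A)-g(B))\big]\ge
\E\big[\ind_\cL\,a(w(M))\,(w(A)-w(B))\big]-\frac2\alpha\,g(x).
\]
\end{enumerate}
\end{lemma}

The random variable on the right of (iii) is non-negative, so we may bound its
expectation by any family of masks we like. The one-bit masks contribute
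$\delta g(x)$. Taking $\tau=w_1$ and $\alpha=2K/\delta$ gives the following.

\begin{corollary}\label{cor:light}
Let $K\ge2$ and $m=m(K)$. There are weights $1\le g_1\le\dots\le g_m$ and
$g_{m+1}=\dots=g_n=0$ with $g([m])\le m\e^{4K^2}$ such that, for every $x$,
\begin{equation}\label{eq:lightdrift}
\E\big[\ind_\cL\,(g(A)-g(B))\big]\ge(1-1/K)\,\delta\,g(x).
\end{equation}
In particular, by Theorem~\ref{thm:drift}, the expected optimization time from
a point $x$ with $f(x)<w_{m+1}$ is at most $(1+2/K)(1+4K^2+\ln m)/\delta$.
\end{corollary}

\begin{proof}[Proof of Lemma~\ref{lem:potential}]
For $s>0$, let
\[
L(s)=\sum_{j\le m:\,w_j\le s}w_j,\qquad
q(s)=\Pr\big[\{1,2\}\subseteq M\subseteq[m],\ w(M)\le s\big].
\]
Both are non-decreasing step functions, with $q=0$ if $m=1$. Moreover,
$\int_0^\infty L(s)s^{-2}\dd s=m$.

Let $i<j\le m$. Exchanging $i$ with $1$ and then $j$ with $2$ turns a mask
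containing $i$ and $j$ into a mask containing $1$ and $2$, and does not
increase its weight. Thus
\begin{equation}\label{eq:pair}
\Pr\big[\{i,j\}\subseteq M\subseteq[m],\ w(M)\le s\big]\le q(s).
\end{equation}
Conversely, if $j\le m$ and $w_j\le s$, then
\[
q(s)\le\Pr\big[\{1,j\}\subseteq M\subseteq[m],\ w(M)\le2s\big].
\]
This is obvious for $j\le2$. For $j>2$, it follows by exchanging $2$ and $j$,
which adds at most $s$ to the weight. Multiplying by $w_j$ and summing over
$j$ yields
\[
L(s)q(s)\le\E\big[w(M)\,\ind\{1\in M\subseteq[m],\ w(M)\le2s\}\big].
\]
Since $\int_{w(M)/2}^\infty s^{-2}\dd s=2/w(M)$, we obtain
\begin{equation}\label{eq:integral}
\int_0^\infty\frac{L(s)q(s)}{s^2}\dd s\le2\Pr[1\in M\subseteq[m]]=2\rho_m.
\end{equation}

Now define
\begin{gather*}
H(s)=m\exp\Big(\alpha\int_0^s\frac{L(r)q(r)}{r^2}\dd r\Big),\qquad
\gamma(s)=\ind\{s\ge\tau\}\,\big(1+\alpha q(s)H(s)\big),\\
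a(s)=\int_s^\infty\frac{\gamma(r)}{r^2}\dd r.
\end{gather*}
The function $\gamma$ is bounded and non-decreasing. It vanishes below $\tau$
and is at least one from $\tau$ on. As
$s\,a(s)=\int_1^\infty\gamma(sr)r^{-2}\dd r$, this proves~(i).

The function $H$ is continuous, and $H'(r)=\alpha L(r)q(r)H(r)r^{-2}$ at all
but finitely many points. Therefore
\begin{equation}\label{eq:excess}
\begin{aligned}
X(s)&:=\sum_{j\le m:\,w_j\le s}w_j\big(a(w_j)-a(s)\big)
=\int_0^s\frac{L(r)\gamma(r)}{r^2}\dd r\\
&\le m+\big(H(s)-H(0)\big)=H(s).
\end{aligned}
\end{equation}
For $s\to\infty$ we have $a(s)\to0$ and hence $X(s)\to g([m])$. So (ii)
follows from \eqref{eq:integral} and~\eqref{eq:excess}. Since $X(s)=0$ for
$s\le\tau$, we also have $q(s)X(s)\le\gamma(s)/\alpha$ for all $s$.

For (iii), suppose that $\cL$ holds. As $a$ is non-increasing,
\[
g(A)-g(B)\ge a(w(M))\,(w(A)-w(B))-R,
\]
where $R=\sum_{j\in B}w_j\big(a(w_j)-a(w(M))\big)\ge0$. The mask is accepted,
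so
\[
1\le\frac{2w(A)}{w(M)}=2\sum_{i\in A}w_i\int_{w(M)}^\infty\frac{\dd s}{s^2}.
\]
We multiply this by $R$ and use $a(s)\le a(w(M))$ for $s\ge w(M)$ to get
\[
R\le2\sum_{i\in A}w_i\int_{w(M)}^\infty
\sum_{j\in B}w_j\big(a(w_j)-a(s)\big)\frac{\dd s}{s^2}.
\]
A given triple $(i,j,s)$ occurs on the right only if $i\ne j$,
$\{i,j\}\subseteq M\subseteq[m]$, and $w(M)\le s$. This requires
$w_i,w_j\le s$, and by~\eqref{eq:pair} it has probability at most $q(s)$.
Hence
\[
\E[\ind_\cL R]\le2\sum_{i\in x\cap[m]}w_i\int_{w_i}^\infty
\frac{q(s)X(s)}{s^2}\dd s
\le\frac2\alpha\sum_{i\in x\cap[m]}w_ia(w_i)=\frac2\alpha\,g(x).\qedhere
\]
\end{proof}

\section{The Runtime of the (1+1)~EA with Unbiased Mutation on Linear Functions}

This section is devoted to our main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds for all
$n\ge2$. For every unbiased operator with $p_1>0$, every linear function on
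$n$ bits, and every initial search point,
\[
\E[T]\le\frac n{p_1}\Big(\ln n+\min\big\{\ln n,\;2\ln\ln(\e n/p_1)\big\}
+C(\ln n)^{2/3}\Big).
\]
\end{theorem}

We first show that the early part of a run is short. This already gives the
theorem with the first term of the minimum. For the second term, we then
analyze the mutations that involve heavy bits.

\subsection{Large Fitness Values Are Left Quickly}

We start with the drift of the fitness itself.

\begin{lemma}\label{lem:fitness}
Every search point $x$ satisfies $\E[f(x)-f(x')]\ge\delta f(x)$. If $m\in[n]$
and $f(x)\ge2w([m])$, then $\E[f(x)-f(x')]\ge\rho_mf(x)/2$.
\end{lemma}

\begin{proof}
Let $\emptyset\ne x\subseteq S\subseteq[n]$. We have
\[
f(x)-f(x')=\max\{0,w(A)-w(B)\}\ge\ind\{M\subseteq S\}\,(w(A)-w(B)).
\]
By~\eqref{eq:rho}, the right side has expectation
$\rho_{|S|}\,(f(x)-w(S\setminus x))$. The two claims follow with $S=x$ and
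$S=x\cup[m]$.
\end{proof}

This lemma is efficient when the fitness has to drop by a polynomial factor.
Longer stretches are bridged with the potential of Lemma~\ref{lem:potential}.

\begin{lemma}\label{lem:descent}
Let $K\ge2$ and $m=m(K)<n$. From any initial point, the expected time until
$f(x)\le2w([m+1])$ is $O\big(\ln(2Km^*)/(K\delta)\big)$.
\end{lemma}

\begin{proof}
For $j\ge0$, let $m_j=m(2^jK)$ and $d_j=2^jK\delta$. Let $J$ be minimal with
$m_J=n$. Put $W_j=w([m_j+1])$ for $j<J$ and $W_J=w([n])$. Initially
$f(x)\le2W_J$, and the goal is $f(x)\le2W_0$.

Fix $j<J$ and suppose that $f(x)\le2W_{j+1}$. Let $r=m_{j+1}$ and
$\tau=4rW_j$. By definition,
\[
\rho_{m_j+1}>d_j\qquad\text{and}\qquad\rho_r\le2d_j.
\]
We show that $f(x)\le2W_j$ is reached in expected time $O(\ln(2r)/d_j)$. We
use three steps and stop as soon as this goal is met. Until then,
Lemma~\ref{lem:fitness} gives
\begin{equation}\label{eq:stage}
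\E[f(x)-f(x')]\ge d_jf(x)/2.
\end{equation}

\emph{Step 1: reaching $f(x)<w_{r+1}$.} For $r=n$ there is nothing to do.
Otherwise, we start with $f(x)\le2(r+1)w_{r+1}$. By~\eqref{eq:stage} and
Theorem~\ref{thm:drift}, the expected time is at most $2(1+\ln(2r+2))/d_j$.

\emph{Step 2: reaching $f(x)<\tau$.} Now $x$ and all accepted masks are
subsets of $[r]$. Apply Lemma~\ref{lem:potential} with $r$ in place of $m$,
with the above $\tau$, and with $\alpha=24/d_j$. Then $g([r])\le\e^{96}r$.

Let $f(x)\ge\tau$. If all one-bits have weight at most $\tau$, then
$g(x)=a(\tau)f(x)$. Otherwise some one-bit has $g_i\ge\tau a(\tau)$. In both
cases, $g(x)\ge\tau a(\tau)\ge1$. The one-bits with $w_i<2W_j$ contribute at
most $2rW_ja(\tau)=\tau a(\tau)/2$ to $g(x)$. So the set
$I=\{i\in x:w_i\ge2W_j\}$ satisfies $g(I)\ge g(x)/2$.

Every $i\in I$ lies in $[r]\setminus[m_j]$. The masks with
$i\in M\subseteq[m_j]\cup\{i\}$ have total probability $\rho_{m_j+1}>d_j$, and
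these families of masks are disjoint for different $i\in I$. Each such mask
has $w(A)-w(B)\ge w_i/2$ and $w(M)\le3w_i/2$. It is therefore accepted, and
part~(i) of the lemma gives
\[
a(w(M))\,(w(A)-w(B))\ge a(3w_i/2)\,w_i/2\ge g_i/3.
\]
By part~(iii),
\[
\E[g(x)-g(x')]\ge\frac{d_j}3\,g(I)-\frac{d_j}{12}\,g(x)\ge\frac{d_j}{12}\,g(x).
\]
Thus this step takes expected time at most $12(97+\ln r)/d_j$.

\emph{Step 3: reaching $f(x)\le2W_j$.} We start with $f(x)<4rW_j$.
By~\eqref{eq:stage}, the expected time is at most $2(1+\ln(2r))/d_j$.

Finally, \eqref{eq:mK} gives $m_{j+1}\le2^{j+1}Km^*$. The total expected time
is thus at most a constant times
\[
\sum_{j\ge0}\frac{\ln(2^{j+2}Km^*)}{2^jK\delta}
=O\Big(\frac{\ln(2Km^*)}{K\delta}\Big).\qedhere
\]
\end{proof}

\subsection{The Worst-Case Runtime of an Arbitrary Operator}

For a given operator, let $T^*$ be the supremum of $\E[T]$ over all linear
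functions on $n$ bits and all initial search points. The two numbers $p_1$ and
$m^*$ determine the order of $T^*$.

\begin{theorem}\label{thm:worst}
Every unbiased operator with $p_1>0$ satisfies
$T^*=\Theta\big(n\ln(2m^*)/p_1\big)$. More precisely,
\begin{equation}\label{eq:two}
1\le\delta T^*\le2\ln m^*+O\big(1+(\ln m^*)^{2/3}\big),
\end{equation}
and $\delta T^*\ge(1-o(1))\ln m^*$ for $m^*\to\infty$, uniformly in $n$ and in
the operator.
\end{theorem}

\begin{proof}
The first claim follows from the other two. For the upper bound, let
$K=2+(\ln m^*)^{1/3}$ and $m=m(K)$. If $m<n$, we first wait until
$f(x)\le2w([m+1])\le4mw_{m+1}$, using Lemma~\ref{lem:descent}. By
Lemma~\ref{lem:fitness} and Theorem~\ref{thm:drift}, we then reach
$f(x)<w_{m+1}$ in expected time at most $(1+\ln(4m))/\delta$. If $m=n$, this
inequality holds from the start. With Corollary~\ref{cor:light}, we obtain
\[
\delta\E[T]\le O\Big(\frac{\ln(2Km^*)}K\Big)+1+\ln(4m)
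+\Big(1+\frac2K\Big)(1+4K^2+\ln m).
\]
By~\eqref{eq:mK}, this is at most $2\ln m^*+O(K^2+\ln(m^*)/K)$, as required.

For the lower bounds, let $w_i=2^{i-1}$ and start in $x=[r]$. Then only masks
$M\subseteq[r]$ are ever accepted. For $r=1$, this gives $\E[T]=1/\delta$.

Now let $m^*\to\infty$ and $r=\lceil m^*/\ln m^*\rceil$. Note that
$\delta\le1/n\le1/m^*$. Convexity and $\rho_{m^*}\le2\delta$ imply
\[
\delta\le\rho_r\le\Big(1+\frac{r-1}{m^*-1}\Big)\delta=(1+o(1))\,\delta,
\qquad
\Delta:=\rho_r-\rho_{r-1}\le\frac{\delta}{m^*-r}.
\]
Fix $0<\eta<1$ and let $t=\lfloor(1-\eta)\ln(m^*)/\delta\rfloor$. Let $N$ count
the bits $i\in[r]$ for which none of the first $t$ masks satisfies
$i\in M\subseteq[r]$. By~\eqref{eq:rho},
$\E[N]=r(1-\rho_r)^t\ge(m^*)^{\eta-o(1)}\to\infty$ and
\[
\E[N(N-1)]\le r^2(1-2\rho_r+\Delta)^t
\le\E[N]^2\exp\Big(\frac{t\Delta}{(1-\rho_r)^2}\Big)=(1+o(1))\E[N]^2.
\]
By Chebyshev's inequality, $N>0$ with probability $1-o(1)$. In this case
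$T>t$. Since $\eta$ was arbitrary, the claim follows.
\end{proof}

\subsection{Mutations with Heavy Bits Do Little Damage}

The factor two in~\eqref{eq:two} arises because we waited for all heavy bits
to disappear before we looked at the light ones. To let both parts run at the
same time, we have to bound the increase of $g$ caused by the event $\cH$.

Throughout this subsection, we fix $m<n$. The first lemma reduces the problem
to counting flipped bits.

\begin{lemma}\label{lem:exchange}
Let $0\le g_1\le\dots\le g_m$ and $g_i=0$ for $i>m$. Then, for every $x$,
\[
\E[\ind_\cH\,g(B)]\le\frac{g([m])}m\,\E\big[\ind_\cH\,|M|\big].
\]
\end{lemma}

\begin{proof}
For $j\le m$, let $\kappa_j=\Pr[\cH\text{ and }j\in M]$ and
$\tilde\kappa_j=\min_{i\le j}\kappa_i$. Let $i<j\le m$ with $j\notin x$, and
consider a mask that contains $j$. Exchanging $i$ and $j$ either leaves the
mask unchanged or increases $w(A)-w(B)$ by $w_j\pm w_i\ge0$. It does not affect
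the heavy bits, so it preserves $\cH$. Hence $\kappa_j\le\kappa_i$. This shows
that $\kappa_j=\tilde\kappa_j$ for all $j\in[m]\setminus x$.

The sequence $\tilde\kappa_j$ is non-increasing and $g_j$ is non-decreasing on
$[m]$. Chebyshev's sum inequality gives
\[
\E[\ind_\cH\,g(B)]\le\sum_{j\le m}g_j\tilde\kappa_j
\le\frac{g([m])}m\sum_{j\le m}\tilde\kappa_j
\le\frac{g([m])}m\,\E\big[\ind_\cH\,|M|\big].\qedhere
\]
\end{proof}

We now measure the fitness in units of the smallest heavy weight, and also
truncate the weights at this value. Let
\[
u(x)=\frac{f(x)}{w_{m+1}},\qquad
y_i=\min\Big\{1,\frac{w_i}{w_{m+1}}\Big\},\qquad Y=y([n]).
\]
Then $y(x)\le u(x)$ and $n-m\le Y\le n$. Furthermore, let
\begin{equation}\label{eq:parameters}
\Lambda=\ln(\e/\delta)\ge1,\qquad c=\frac{8\Lambda n}m\ge8,\qquad
k_0=\frac{4\Lambda n}Y=\frac{cm}{2Y}\ge4.
\end{equation}
The next lemma says that, up to an error proportional to the fitness, the bits
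flipped in the event $\cH$ can be charged to the growth of $y(x)$.

\begin{lemma}\label{lem:heavy}
Every search point $x$ with $u(x)\le Y/c^2$ satisfies
\[
\frac{\E[\ind_\cH\,|M|]}{k_0\ln c}\le\E[y(x')-y(x)]+81\,c\,\rho_m\,u(x).
\]
\end{lemma}

\begin{proof}
Write $u=u(x)$, $\varepsilon=1/\ln c<1$, and $D=y(B)-y(A)$. Since
$y(x')-y(x)=(\ind_\cL+\ind_\cH)D$, we have to show that
\begin{equation}\label{eq:goal}
-\E[\ind_\cL D]+\E\big[\ind_\cH\,(\varepsilon|M|/k_0-D)\big]\le81\,c\,\rho_mu.
\end{equation}
By~\eqref{eq:rho}, the first term is at most $\E[\ind_\cL\,y(A)]\le\rho_mu$.
If $u<1$, then $\cH$ cannot occur and we are done. So let $u\ge1$. Then
$Y\ge c^2$, and therefore
\[
\lambda:=\frac{2k_0}m=\frac cY\le1.
\]
We split the second term of~\eqref{eq:goal} according to the size of the mask.

\emph{Masks with $|M|>k_0$.} Let $z_i=\e^{y_i}\le1+2y_i$ for $i\in x$, and
$z_i=\e^{-y_i}\le1-y_i/2$ for $i\notin x$. Since $y(x)\le Y/64$, we have
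\[
\sum_iz_i\le n-Y/2+5y(x)/2\le n-Y/4.
\]
Maclaurin's inequality gives
\[
\E\big[\e^{-D}\bigm||M|=k\big]
=\binom nk^{-1}\sum_{|S|=k}\prod_{i\in S}z_i
\le\Big(1-\frac Y{4n}\Big)^k\le\e^{-\Lambda k/k_0}.
\]
On the event $|M|=k$, we have
$\ind_\cH\,(\varepsilon k/k_0-D)\le\e^{k/k_0-D}$. For $k>k_0$, the conditional
expectation of the right side is at most $\e^{-(\Lambda-1)k/k_0}\le\delta$.
Hence these masks contribute at most $\delta\le\rho_mu$.

\emph{Masks with $|M|\le k_0$.} Suppose that $\cH$ holds, and let
$b=|B\setminus[m]|$. Then $y(B)\ge b$, so
\[
\varepsilon|M|/k_0-D\le Z:=\varepsilon+y(A)-b.
\]
If $b\ge1$, then $Z\le y(A)$. If $b=0$, then $A$ contains a heavy bit, so
$y(A)\ge1$ and $Z\le2y(A)$. Since $c^Z\ge1$ whenever $Z\ge0$, in all cases
\begin{equation}\label{eq:Z}
Z\le2y(A)\,c^Z=2\e\,y(A)\,c^{y(A)-b}.
\end{equation}

Define $v_j=cy_j$ for all one-bits $j$, $v_j=1/c$ for the heavy zero-bits, and
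$v_j=0$ for the light zero-bits. We claim that
\begin{equation}\label{eq:expand}
y(A)\,c^{y(A)-b}\le\sum_{i\in x}\ \sum_{U\ni i}
\ind\{U\subseteq M\subseteq U\cup[m]\}\prod_{j\in U}v_j,
\end{equation}
where $U$ runs over subsets of $[n]$. Indeed, for $i\in A$ the inner sum
equals
\[
v_i\prod_{j\in M\setminus[m],\,j\ne i}v_j
\prod_{j\in M\cap[m],\,j\ne i}(1+v_j).
\]
Here $v_i\ge y_ic^{y_i}$. The heavy one-bits have $v_j=c^{y_j}$, the light
one-bits have $1+v_j\ge c^{y_j}$ by convexity, and the zero-bits contribute
$c^{-b}$ in total. So the inner sum is at least $y_ic^{y(A)-b}$, which
proves~\eqref{eq:expand}.

Fix a non-empty set $U$ and a size $k$ with $|U|\le k\le k_0\le m/2$. For
$1\le l\le k_0$ we have $\binom m{l-1}/\binom ml=l/(m-l+1)\le\lambda$. Thus the
number of masks of size $k$ with $U\subseteq M\subseteq U\cup[m]$ is at most
\[
\binom m{k-|U|}\le\lambda^{|U|-1}\binom m{k-1}
\le2\lambda^{|U|-1}\binom{m-1}{k-1}.
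\]
Multiplying by $\pi_k$ and summing over $k$, we get
\[
\Pr\big[|M|\le k_0,\ U\subseteq M\subseteq U\cup[m]\big]
\le2\rho_m\lambda^{|U|-1}.
\]
By \eqref{eq:Z} and~\eqref{eq:expand}, the masks with $|M|\le k_0$ therefore
contribute at most
\[
4\e\,\rho_m\sum_{i\in x}v_i\prod_{j\ne i}(1+\lambda v_j)
\le4\e\,\rho_m\,cu\,\exp\Big(\lambda cu+\frac{\lambda(n-m)}c\Big)
\le4\e^3c\,\rho_mu.
\]
In the last step we used $\lambda cu=c^2u/Y\le1$ and
$\lambda(n-m)/c=(n-m)/Y\le1$.

Altogether, the left side of~\eqref{eq:goal} is at most
$(2+4\e^3c)\rho_mu$. As $c\ge8$, this is at most $81\,c\,\rho_mu$.
\end{proof}

\subsection{The Leading Constant Is One}

We now combine $g$, $u$, and $y$ into a single potential. The truncated
fitness $y$ enters with a negative sign, so that its growth cancels the damage
done to $g$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Recall that $\Lambda=\ln(\e n/p_1)$. If $2\ln\Lambda\ge\ln n$, the claim
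follows from \eqref{eq:two} and $m^*\le n$. So assume $\Lambda^2<n$. Let
$K=2+(\ln n)^{1/3}$ and $m=m(K)$. If $m=n$, the claim follows from
Corollary~\ref{cor:light}. So assume $m<n$, take $g$ from that corollary, and
use the notation of the previous subsection. We divide the run into three
phases.

\emph{Phase 1} lasts until $f(x)\le2w([m+1])$. By Lemma~\ref{lem:descent}, its
expected length is $O\big(\ln(2Kn)/(K\delta)\big)$. Since the $y_i$ are
non-decreasing, we have from then on
\[
u(x)\le2y([m+1])\le2(m+1)Y/n\le4mY/n.
\]

\emph{Phase 2} lasts until $u(x)\le Y/c^2$. The quotient of the two thresholds
is $4mc^2/n=256\Lambda^2n/m$. By Lemma~\ref{lem:fitness} and
Theorem~\ref{thm:drift}, the expected length of this phase is at most
\begin{equation}\label{eq:phase2}
\big(\ln(n/m)+2\ln\Lambda+7\big)/\delta.
\end{equation}

\emph{Phase 3} lasts until the optimum is found. Throughout this phase,
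$u(x)\le Y/c^2$. Let
\[
\Phi(x)=g(x)+\Gamma\,\big(\theta\,u(x)-y(x)\big),\qquad
\Gamma=\e^{4K^2}k_0\ln c,\qquad\theta=81\,cK^2.
\]
We have $\Phi\ge g\ge0$ because $y(x)\le u(x)$. Moreover, $\Phi(x)\ge1$ for
$x\ne\emptyset$. Indeed, a light one-bit gives $g(x)\ge1$, and a heavy one
gives $u(x)\ge1$ and thus $\Phi(x)\ge\Gamma(\theta-1)\ge1$.

By~\eqref{eq:lightdrift}, Lemmas \ref{lem:exchange} and~\ref{lem:heavy}, and
$\rho_m\le K\delta$,
\begin{align*}
\E[g(x)-g(x')]
&\ge(1-1/K)\,\delta g(x)-\e^{4K^2}\E\big[\ind_\cH\,|M|\big]\\
&\ge(1-1/K)\,\delta g(x)-\Gamma\E[y(x')-y(x)]-\Gamma\theta\,\delta\,u(x)/K.
\end{align*}
Lemma~\ref{lem:fitness} gives $\E[u(x)-u(x')]\ge\delta u(x)$. When we add up
the three parts of $\Phi$, the terms with $y$ cancel, and we obtain
\[
\E[\Phi(x)-\Phi(x')]\ge(1-1/K)\,\delta\,\big(g(x)+\Gamma\theta\,u(x)\big)
\ge(1-1/K)\,\delta\,\Phi(x).
\]
By~\eqref{eq:parameters}, $k_0Y/c=m/2$. Hence, at the start of the phase,
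\[
\Phi(x)\le m\e^{4K^2}+\Gamma\theta\,Y/c^2\le m\e^{4K^2}\,(1+41K^2\ln c).
\]
Since $c\le8n^{3/2}$, we have $\ln c=O(K^3)$. So the logarithm of the right
side is $\ln m+O(K^2)$. By Theorem~\ref{thm:drift}, the expected length of
Phase~3 is at most
\begin{equation}\label{eq:phase3}
(1+2/K)\big(\ln m+O(K^2)\big)/\delta.
\end{equation}

The terms $\ln(n/m)$ in~\eqref{eq:phase2} and $\ln m$ in~\eqref{eq:phase3} add
up to $\ln n$. Summing over the three phases, we conclude that
\[
\delta\E[T]\le\ln n+2\ln\Lambda+O\Big(K^2+\frac{\ln n}K\Big)
=\ln n+2\ln\Lambda+O\big((\ln n)^{2/3}\big).\qedhere
\]
\end{proof}

\section{Tight Bounds for Common Mutation Operators}

We apply our results to two families of operators. For both, the matching
lower bounds were already known. Except in statements about $T^*$, the initial
search point is now chosen uniformly at random.

\subsection{Heavy-Tailed Mutation}

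The following is a special case of Theorem~12 in the arXiv version
of~\cite{DJL24}.

\begin{theorem}[\cite{DJL24}]\label{thm:djl}
If $p_1+p_{n-1}=n^{-o(1)}$, then the expected optimization time of the
(1+1)~EA on any function with a unique global optimum is at least
$(1-o(1))\,n\ln(n)/(p_1+p_{n-1})$.
\end{theorem}

The operator $\mathrm{fmut}_\beta$ of Doerr, Le, Makhmara, and
Nguyen~\cite{DLMN17} picks an integer $1\le j\le n/2$ with probability
proportional to $j^{-\beta}$. It then flips each bit independently with
probability $j/n$. We write $\zeta$ for the Riemann zeta function.

\begin{corollary}\label{cor:fast}
If $p_1=n^{-o(1)}$ and $p_{n-1}=o(p_1)$, then every linear function has
$\E[T]=(1\pm o(1))\,n\ln(n)/p_1$. In particular, for every constant $\beta>1$,
the operator $\mathrm{fmut}_\beta$ gives
\[
\E[T]=(1\pm o(1))\,\frac{\zeta(\beta)}{\sum_{j\ge1}j^{1-\beta}\e^{-j}}\;n\ln n,
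\]
and the operator with $p_0=0$ and $p_k$ proportional to $k^{-\beta}$ for
$k\in[n]$ gives $\E[T]=(1\pm o(1))\,\zeta(\beta)\,n\ln n$.
\end{corollary}

\begin{proof}
The first claim combines Theorems \ref{thm:main} and~\ref{thm:djl}. With rate
$j/n$, exactly one bit flips with probability $j(1-j/n)^{n-1}\le1$, which tends
to $j\e^{-j}$. By dominated convergence, $\mathrm{fmut}_\beta$ has
$p_1\to\zeta(\beta)^{-1}\sum_jj^{1-\beta}\e^{-j}$. It also has
$p_{n-1}\le n2^{1-n}$. The second operator has $p_1\to1/\zeta(\beta)$ and
$p_{n-1}\to0$.
\end{proof}

Thus the difference between $\beta<2$ and $\beta>2$ discussed in~\cite{DJL24}
does not affect the validity of~\eqref{eq:formula}.

\subsection{Standard Bit Mutation with Large Rates}

Now let each bit flip independently with probability $p$, so that
$\delta=p(1-p)^{n-1}$. Witt proved the following lower bound in Section~6
of~\cite{Wit13}.

\begin{theorem}[\cite{Wit13}]\label{thm:witt}
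Let $p=O(n^{-2/3-\varepsilon})$ for a constant $\varepsilon>0$. On every linear
function, the expected optimization time of the (1+1)~EA is at least
\[
(1-o(1))\,\frac{\min\{\ln n,\ \ln(1/(p^3n^2))\}}{p(1-p)^n}.
\]
\end{theorem}

\begin{corollary}\label{cor:sbm}
If $p=n^{-1+o(1)}$, then every linear function has
\[
\E[T]=(1\pm o(1))\,\frac{\ln n}{p(1-p)^{n-1}}.
\]
For $p=b\ln(n)/n$ with constant $b>0$, this is $(1\pm o(1))\,n^{1+b}/b$.
Moreover, for all $n$ and all $0<p<1$,
\[
T^*=\Theta\bigg(\frac{\ln\big(2\min\{n,1/p\}\big)}{p(1-p)^{n-1}}\bigg).
\]
\end{corollary}

\begin{proof}
For $p=n^{-1+o(1)}$, we have $\ln(\e/\delta)=1+\ln(1/p)+O(pn)=n^{o(1)}$ and
$1/(p^3n^2)=n^{1-o(1)}$. So Theorems \ref{thm:main} and~\ref{thm:witt} give
the first claim. For $p=b\ln(n)/n$, we have $(1-p)^{n-1}=(1\pm o(1))\,n^{-b}$.

For general $p$, we have $\rho_m=p(1-p)^{n-m}=\delta(1-p)^{1-m}$. Hence
\[
m^*=\min\Big\{n,\ 1+\Big\lfloor\frac{\ln2}{-\ln(1-p)}\Big\rfloor\Big\}
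=\Theta(\min\{n,1/p\}),
\]
and the last claim follows from Theorem~\ref{thm:worst}.
\end{proof}

\section{Discussion and Outlook}

The one-bit flips of an unbiased operator alone would optimize a linear
function in expected time about $n\ln(n)/p_1$. We showed that the remaining
mutations, however large and frequent they are, raise this bound by a factor
of at most $2+o(1)$. If $p_1\ge\exp(-n^{o(1)})$, the factor is $1+o(1)$. The
only drift theorem needed for this is the multiplicative one of~\cite{DJW12}.

Two questions remain open. First, we do not know whether the leading constant
is one also for smaller $p_1$, or more strongly whether
$\delta T^*=(1+o(1))\ln m^*$ whenever $m^*\to\infty$. Theorem~\ref{thm:worst}
leaves a factor of two here. Second, the error term $(\ln n)^{2/3}$ comes from
balancing $K^2$ against $\ln(n)/K$, and we have no reason to believe that it
is optimal. It would be interesting to find the second-order term for
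heavy-tailed mutation.

\end{document}
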